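# Cheap Cuts Determine Which Environments Have Small Model Reductions at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor-weighted model reductions were introduced to explain how a small abstract state space supports generalization across task scales. We ask which environments have such reductions, with a size that does not depend on the start-state distribution. First, we show that the approximation error is governed by the cheapest set of state-action pairs whose removal confines the agent to logarithmically many states. Then, under a mild condition on transition probabilities, we characterize the environments in which every reward function can be compressed at every scale. When transitions can be undone, the criterion is Yu's Property A from coarse geometry. For coin-flip rewards, the worst error over all scales with $N$ abstract states is $\Theta((\log N)^{-1/n})$ on the $n$-dimensional lattice, $\Theta(1/\log\log N)$ for addition and subtraction on two integer registers, and bounded away from zero on three registers. Lastly, we determine the worst-case error of history abstractions in Partially Observable Markov Decision Processes (POMDPs) up to constant factors, uniformly over discount factors in $[1/2,1)$.

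## 1 Introduction

A student who has practised Euclid's algorithm on small numbers can run it on large ones. Mustakim and Lehnert (2026) model this kind of transfer in Reinforcement Learning (RL). They fix an infinite environment and let the start-state distribution set the scale of the task. The agent works in a finite abstract Markov Decision Process (MDP), whose reward and transition errors are weighted by how often they are encountered. They call this a *successor-weighted model reduction* and bound the agent's test loss in terms of its errors.

For this account to apply across scales, a bounded number of abstract states must keep the errors small at all of them. In this article we ask when that is possible.

To illustrate the question, consider an agent that holds a few integer registers. Each action adds one register to another or subtracts it. A fair coin, tossed once for each state, decides whether that state is rewarding. With two registers, any target error can be met by a number of abstract states that does not depend on the size of the starting numbers. With three registers this is almost surely impossible, although the dynamics are just as simple to describe.

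The difference lies in the cost of cutting the environment into small pieces. An abstraction can store the frequently visited states, cut the rest of the environment into pieces, and record the piece around the agent. Our main result (Theorem 1) shows that, for a random reward, no abstraction does much better. This yields a necessary and sufficient condition for compression at every scale (Theorem 2).

Section 2 fixes notation. Section 3.1 relates approximation errors to cuts, and Section 3.2 presents the characterization with examples. Section 3.3 gives the optimal rate for history abstractions. Section 4 discusses earlier work, and Appendix A contains the proofs.

## 2 Background

An *environment* consists of a countable state space $\mathcal S$, a finite action set $\mathcal A$, and transition probabilities $p(s'|s,a)$. Rewards lie in $[0,1]$, the discount factor is $\gamma\in(0,1)$, and $\log$ has base two. We call a state-action pair a *move*. A *weighting* is a non-negative function on moves with total mass at most one. A start-state distribution $d_0$ and a policy $\pi$ induce the weighting

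$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),$$

called the normalized successor representation.

An *$N$-state reduction* is a map $\phi:\mathcal S\to[N]$ together with an abstract MDP on $[N]$ that has rewards $r_\phi\in[0,1]$ and transitions $p_\phi$. Its error at a move is

$$\Delta(s,a)=|r(s,a)-r_\phi(\phi(s),a)|+\sum_{q\in[N]}\big|p(\phi^{-1}(q)|s,a)-p_\phi(q|\phi(s),a)\big|\le3 .$$

We write $\|\Delta\|_d=\sum_{s,a}d(s,a)\Delta(s,a)$. For $d=d^\pi$, this is the sum of the two errors that define a successor-weighted model reduction. Lemma 1 of Mustakim and Lehnert (2026) implies that the optimal abstract policy $\pi^\phi$ loses at most

$$J(\pi^\star,d_0)-J(\pi^\phi,d_0)\le\frac{2}{(1-\gamma)^2}\sup_\pi\|\Delta\|_{d^\pi}\tag{1}$$

in expected discounted return $J$.

Let $\mathrm{err}_N(r,d)$ be the infimum of $\|\Delta\|_d$ over all $N$-state reductions. The *cross-scale error* is

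$$\mathcal E_N(r)=\sup_{d_0,\pi}\ \mathrm{err}_N(r,d^\pi).$$

Here the reduction may be refitted to each task, which makes lower bounds on $\mathcal E_N$ stronger.

Let $\bar\pi$ be the uniformly random policy. For any weighting $\mu$, a start-state distribution with $d_0(s)\ge\sum_a\mu(s,a)$ satisfies

$$d^{\bar\pi}\ge\frac{1-\gamma}{|\mathcal A|}\,\mu .\tag{2}$$

For $\theta\in(0,1]$, a *$\theta$-transition* is a transition of probability at least $\theta$, and its target is a *$\theta$-successor*. The other transitions of any move have total probability at most

$$\tau(\theta)=\sup_{s,a}\sum_{s':\,p(s'|s,a)<\theta}p(s'|s,a).$$

An environment is *tight* if $\tau(\theta)\to0$ as $\theta\to0$. This holds whenever the number of successors per move is bounded.

Throughout, $D=\lceil2|\mathcal A|/\theta\rceil$, and $L$ is the least power of two with $L\ge17|\mathcal A|D^2$. A *random reward* has the form $r(s,a)=\xi_s$, where the $\xi_s$ are independent and uniform on $[0,1]$. Reductions are chosen after the reward is drawn.

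## 3 Results

We first treat a single weighting and then pass to all start-state distributions.

### 3.1 Cuts determine the approximation error

**Definition 1 (Cut).** Fix $\theta$. For a set $Z$ of moves, let $R_Z(s)$ contain $s$ and every state reachable from $s$ by $\theta$-transitions of moves outside $Z$. The set $Z$ is a *$k$-cut* if $|R_Z(s)|\le k$ for all $s$. For a weighting $\mu$, let $\mathrm{cut}_k(\mu)$ be the infimum of $\mu(Z)$ over all $k$-cuts.

Moves of large weight are few and can be stored exactly. We therefore cap the weights and define

$$k_N=D\lceil2\log N\rceil,\qquad \Lambda_N(d)=\mathrm{cut}_{k_N}\big(\min\{d,N^{-4}\}\big).$$

**Theorem 1 (Approximation error and cuts).** There is a constant $C$, depending only on $\theta$ and $|\mathcal A|$, such that the following holds for every environment, every weighting $d$, and every $N\ge C$.

1. For every reward $r$ and every $N'\ge N^{C\log N}$,
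$$\mathrm{err}_{N'}(r,d)\le3\Lambda_N(d)+2\tau(\theta)+\frac CN .$$
2. For a random reward, with probability at least $1-e^{-N}$,
$$\mathrm{err}_N(r,d)\ge\frac1{2L}\Big(\Lambda_N(d)-\frac3N\Big).$$

Suppose that all non-zero transition probabilities are at least $\theta$. Then the two bounds match up to constant factors, an additive $O(1/N)$, and a quasi-polynomial change in the number of abstract states.

The second part is the harder one. Wherever a reduction is accurate, one abstract state predicts the rewards of everything reachable from it. A fixed abstract MDP can rarely do this for more than $O(\log N)$ random rewards. However, a fitted abstract MDP can spend about $N\log N$ bits on the particular reward. The proof shows that these bits help on only a small share of the capped weight.

### 3.2 Compression at every scale is equivalent to fragility

Let $\kappa_\theta(k)=\sup_\mu\mathrm{cut}_k(\mu)$, where $\mu$ ranges over all weightings.

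**Definition 2 (Fragility).** An environment is *fragile* if $\kappa_\theta(k)\to0$ as $k\to\infty$, for every $\theta$.

This is a directed form of weighted hyperfiniteness (Elek and Timár, 2011) and of fractional fragility (Dvořák, 2016). It involves neither rewards nor the discount factor.

**Theorem 2 (Compression at every scale).** For a tight environment, the following are equivalent.

- (a) The environment is fragile.
- (b) $\mathcal E_N(r)\to0$ for every reward $r$.
- (c) With positive probability, a random reward satisfies $\sup_{d_0}\mathrm{err}_N(r,d^{\bar\pi})\to0$.
- (d) For every $\varepsilon>0$ there is one finite abstract MDP with the following property. For every reward, there is a random map $\phi$ into it such that, for every $d_0$,
$$\mathbb E_\phi\Big[\sup_\pi\|\Delta\|_{d^\pi}\Big]\le\varepsilon .$$

Statement (c) allows a new abstraction and a new abstract MDP for each task. In (d), both are chosen before the start-state distribution is known. By (1), the resulting policy has expected loss at most $2\varepsilon/(1-\gamma)^2$ on every test distribution. Thus, if typical tasks can be compressed one at a time to a bounded size, then one abstract MDP serves all of them.

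Call an environment *undirected* if $\tau(\theta)=0$ for some $\theta$ and every possible transition $s\to s'$ has a possible reverse $s'\to s$. Its transition graph then has bounded degree. Such a graph is *weighted hyperfinite* if, for every $\varepsilon>0$, there is a $k$ such that, under any probability distribution on the vertices, deleting a set of mass at most $\varepsilon$ leaves components of size at most $k$. This is equivalent to Property A of Yu (2000); see Sako (2014) and Elek (2021).

**Corollary 1 (Property A).** In an undirected environment, $\mathcal E_N(r)\to0$ for every reward if and only if the transition graph has Property A.

For navigation on a finitely generated group, the criterion says that the group is exact (Ozawa, 2000).

The lower bound in Theorem 2 uses the uniform policy, whereas the test-loss bound of Mustakim and Lehnert uses $\pi^\star$ and $\pi^\phi$. The distinction disappears if each action slips to a uniformly random action with a fixed positive probability.

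**Corollary 2 (An error floor under every policy).** Suppose that $\inf_k\kappa_\theta(k)>0$ and that all moves at any one state have the same $\theta$-successors. Then there is a $c>0$ such that a random reward almost surely has the following property. For every $N$ there is a $d_0$ with $\mathrm{err}_N(r,d^\pi)\ge c$ for all policies $\pi$.

#### 3.2.1 The lattice and register examples

The *lattice* has states $\mathbb Z^n$ and the $2n$ unit steps as actions. The *$j$-register environment* has states $\mathbb Z^j\setminus\{0\}$ and actions $x_i\leftarrow x_i\pm x_{i'}$ for $i\ne i'$. A *coin-flip reward* gives each state an independent uniform reward in $\{0,1\}$.

**Proposition 1 (Three rates).** Fix $\gamma$. For a coin-flip reward, the following hold almost surely as $N\to\infty$.

| Environment | Cross-scale error $\mathcal E_N(r)$ |
|---|---|
| Lattice $\mathbb Z^n$ | $\Theta\big((\log N)^{-1/n}\big)$ |
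| Two registers | $\Theta(1/\log\log N)$ |
| Three registers | $\Theta(1)$ |

On the planar lattice, error $\varepsilon$ at every scale therefore takes $2^{\Theta(1/\varepsilon^2)}$ abstract states. With two registers, Euclid's algorithm arranges the states into trees, which can be cut at regularly spaced depths. A third register can act as a modulus, and modular arithmetic contains expander graphs. In that case almost no compression is possible.

**Proposition 2 (Three registers at one scale).** Fix $\gamma$, and let $d_0$ be uniform on the non-zero integer points of $[-M,M]^3$. There is a $c>0$ such that, for a random reward, almost surely for all large $M$,

$$\mathrm{err}_N(r,d^{\bar\pi})\ge c\qquad\text{whenever}\quad N\le cM^3/\log M .$$

This is optimal up to the logarithm, because storing every state reachable within a fixed number of steps takes $O(M^3)$ abstract states.

### 3.3 History abstractions always compress, but slowly

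In a POMDP with a finite observation set $\mathcal O$, the abstraction is applied to the history MDP. Its states are observation-action sequences, and every task starts at depth zero. The length of a history acts as a clock, so cheap cuts always exist. The remaining question is the rate.

**Theorem 3 (Optimal rate for POMDPs).** Let $B=|\mathcal A||\mathcal O|\ge2$, $\gamma\in[1/2,1)$, and $\alpha=\log_B(1/\gamma)$. For $N\ge N_0(B)$, the supremum of $\mathrm{err}_N(r,d^\pi)$ over all such POMDPs, start-state distributions, and policies is

$$\Theta\left(\frac{(1-\gamma)\,(N\log N)^{-\alpha}}{1-(\log N)^{-\alpha}}\right),$$

with constants depending only on $B$. The reduction attaining the upper bound does not depend on the policy. One POMDP, under the uniform policy, attains the lower bound for all such $\gamma$ and $N$.

For fixed $\gamma$, the rate is $(N\log N)^{-\alpha}$. As $\gamma\to1$, it becomes $1/\log\log N$. With four actions, two observations, and $\gamma=0.99$, the exponent is $\alpha\approx0.005$.

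## 4 Discussion

Mustakim and Lehnert (2026) also study how approximation errors depend on $N$. Their appendix gives $O(N^{-1/|\mathcal A|})$ for rewards and $O(N^{-1/(N|\mathcal A|)})$ for transitions. The latter expression does not tend to zero, and Proposition 1 shows that no vanishing bound holds uniformly over weightings. Their Corollary 1 uses $N^{-|\mathcal A|}$ for the approximation error. Theorem 3 shows that this rate fails for $\gamma>1/2$ already with one action and two observations, where there is only one policy, and it supplies the optimal replacement. Their main decomposition of the test loss is unaffected.

Approximate model reductions go back to Dean, Givan and Leach (1997), and Abel, Hershkowitz and Littman (2016) bound the loss caused by a given one. Hutter (2014) and Majeed and Hutter (2021) obtain size bounds valid in every environment by preserving values and giving up on predicting transitions. Theorem 2 identifies exactly the tight environments in which transitions can be predicted too. Kara and Yüksel (2022) bound the loss of finite-window policies under filter stability, which Theorem 3 does not assume.

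The closest result we know is from constraint satisfaction. Romero, Wrochna and Živný (2021) show that fractional fragility of a graph class characterizes when all weighted structures on it are close to simple structures, as measured by the optimal values of homomorphism problems. Their setting is undirected and compares optimal values. Ours asks for a map that approximately commutes with directed, stochastic dynamics, and it gives bounds for each weighting. For dense graphs, Garbe and Hladký (2024) show that partitions with nearly constant degrees between classes can require tower-type size. Those partitions always exist with bounded size, unlike the reductions studied here.

Several of our tools are standard. Decomposing an MDP into regions appears in Dean and Lin (1995). Describing a hyperfinite graph by the types of its pieces is central to Newman and Sohler (2013), and shifted cuts come from Hochbaum and Maass (1985). The duality between weighted and random cuts appears in Romero et al. (2021) and Elek (2021). Lemma 2 is a Peierls-type count. The logarithmic saving in Theorem 3 parallels the $2^n/n$ size of binary decision diagrams (Liaw and Lin, 1992). To our knowledge, the converse that turns an accurate reduction into a cheap cut is new, as are the resulting characterization and rates.

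### 4.1 Limitations and future directions

Our lower bounds concern model error. They do not rule out a good policy on a small state space, and structured rewards can be easier to compress than random ones. Our upper bounds build $\phi$ from the true model, so learning it remains a separate problem.

We also do not characterize environments that are not tight. Fragility remains necessary there, since that direction of Theorem 2 does not use tightness.

## 5 Conclusion

Whether a small abstract model can serve every scale of a task is, for typical rewards, a property of the transition graph. In a tight environment, such a model exists exactly when the graph can be cut cheaply into bounded pieces under every weighting. Lattices and two-register arithmetic meet this condition, while three-register arithmetic does not.

## Appendix A. Definitions, lemmas, and proofs

### A.1 From cuts to model reductions

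**Lemma 1 (Cell abstraction).** Let $Z$ be a $k$-cut, let $W\subseteq\mathcal S$ be finite, and let $m\ge1/\theta$ be an integer. For every reward there is a reduction with at most $2^{C_1k\log(2km(|W|+1))}$ states such that

$$\Delta=0\ \text{ on }W\times\mathcal A,\qquad \Delta\le2\tau(\theta)+\frac3{\theta m}\ \text{ outside }Z .$$

The constant $C_1$ depends only on $\theta$ and $|\mathcal A|$. If $W=\emptyset$, the abstract MDP depends only on $k$, $m$, $\theta$, and $\mathcal A$.

*Proof.* A *cell* is a rooted set of at most $k$ nodes, some of which carry a name from $W$. Each node-action pair is either closed, or carries a reward in $\{0,1/m,\dots,1\}$ and at most $1/\theta$ arrows to nodes of the cell. The weights of these arrows are positive multiples of $1/m$ with sum at most one. Every node must be reachable from the root along arrows.

The abstract states are the isomorphism classes of cells. Their number is at most

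$$k\Big[(|W|+1)\big((m+2)(k(m+1))^{1/\theta}\big)^{|\mathcal A|}\Big]^k,$$

which gives the stated size.

Let $\phi(s)$ be the class of the following cell. Its nodes are $R_Z(s)$, its root is $s$, and members of $W$ carry their own names. Moves in $Z$ are closed. Every other move carries its reward and its $\theta$-transitions, rounded down to multiples of $1/m$. The rounded weights are positive because $m\ge1/\theta$.

The abstract MDP is defined by three cases.

- If the root is named $w$, action $a$ has reward $r(w,a)$ and transition law $p(\phi^{-1}(\cdot)|w,a)$.
- If the root is unnamed and $a$ is closed there, then $a$ is a self-loop with reward zero.
- Otherwise, $a$ has the stored reward. Each arrow leads, with its weight, to the cell obtained by moving the root to the arrow's head and deleting unreachable nodes. The remaining probability is a self-loop.

The first case gives $\Delta=0$ on $W\times\mathcal A$. Now let $s\notin W$ and $(s,a)\notin Z$, and let $y$ be a $\theta$-successor of this move. The nodes reachable from $y$ in the cell of $s$ are exactly $R_Z(y)$, so moving the root to $y$ produces $\phi(y)$. Hence the true and abstract laws of the next abstract state dominate a common measure of mass at least $1-\tau(\theta)-1/(\theta m)$. Their $L_1$ distance is at most $2\tau(\theta)+2/(\theta m)$, and the reward error is at most $1/m$. ∎

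**Proof of Theorem 1, part 1.** Let $W$ contain the states that have a move with $d>N^{-4}$, so that $|W|\le N^4$. Choose a $k_N$-cut whose capped weight is at most $\Lambda_N(d)+1/N$, and apply Lemma 1 with $m=N$. The reduction has $2^{O(\log^2N)}$ states. Capping does not change $d$ outside $W\times\mathcal A$, so

$$\|\Delta\|_d\le3\big(\Lambda_N(d)+1/N\big)+2\tau(\theta)+\frac3{\theta N}.\qquad∎$$

### A.2 From model reductions to cuts

This section uses two properties of the rewards $\xi_s$: they are independent, and each closed interval of length $2/L$ has probability at most $3/L$. Its results therefore also hold for *grid rewards*, where $\xi_s$ is uniform on $\{0,1/L,\dots,(L-1)/L\}$.

**Definition 3 (Skeleton).** A *skeleton* $\sigma$ on $[N]$ assigns two lists to each $q\in[N]$. The list $\Gamma(q)$ has $D$ entries from $[N]$, and the list $\rho(q)$ has $|\mathcal A|$ entries from $\{(2i-1)/(2L):i\in[L]\}$. The number of skeletons is

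$$\Sigma_N=(L^{|\mathcal A|}N^D)^N .$$

A *$k$-tree at $s$* is a tree on $k$ distinct states, rooted at $s$, in which each child is a $\theta$-successor of its parent. A skeleton *explains* the tree if its states have labels $\psi(x)\in[N]$ such that

- $\psi(y)$ occurs in $\Gamma(\psi(x))$ whenever $y$ is a child of $x$, and
- each $\xi_x$ is within $1/L$ of an entry of $\rho(\psi(x))$.

**Lemma 2 (Explained trees are rare).** For fixed $\sigma$ and $s$, the probability that $\sigma$ explains some $k$-tree at $s$ is at most $N2^{-k}$.

*Proof.* Each state has at most $D$ $\theta$-successors, which we put in a fixed order. Traverse a tree in breadth-first order and record which successors of each state are its children. This encodes the tree by $Dk$ bits, of which $k-1$ are ones. There are thus at most $\binom{Dk}{k-1}\le(eD)^k$ trees.

Each tree has at most $ND^{k-1}$ labellings that satisfy the first condition. Each of them satisfies the second with probability at most $(3|\mathcal A|/L)^k$. The total is at most $N(3e|\mathcal A|D^2/L)^k\le N2^{-k}$, since $6e<17$. ∎

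For a reduction, let $Z_0=\{(s,a):\Delta(s,a)>1/(2L)\}$ be its set of *bad moves*. Every weighting $d$ satisfies

$$\|\Delta\|_d\ge\frac{d(Z_0)}{2L}.\tag{3}$$

**Lemma 3 (Accurate reductions explain trees).** Every $N$-state reduction has a skeleton $\sigma$ with the following property. Let $U\subseteq\mathcal S$ and $Z=Z_0\cup(U\times\mathcal A)$. If $|R_Z(s)|>Dk$, then $\sigma$ explains a $k$-tree at $s$ that avoids $U$.

*Proof.* Let $\Gamma(q)$ list every $q'$ with $p_\phi(q'|q,a)\ge\theta/2$ for some $a$. There are at most $D$ of these, and we pad the list arbitrarily. Let $\rho(q)$ list the permitted values nearest to the rewards $r_\phi(q,a)$.

Suppose that $(x,a)$ is not bad. Then $\xi_x$ is within $1/L$ of an entry of $\rho(\phi(x))$. Moreover, each $\theta$-successor $y$ of this move satisfies

$$p_\phi(\phi(y)|\phi(x),a)\ge\theta-\frac1{2L}\ge\frac\theta2,$$

so $\phi(y)$ occurs in $\Gamma(\phi(x))$.

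Call a state *open* if it has a move outside $Z$. If $R_Z(s)$ contains $j$ open states, then $|R_Z(s)|\le1+Dj$. The hypothesis therefore gives $j\ge k$. Each of these states is reached from $s$ through open states. Breadth-first search thus yields a $k$-tree of open states whose edges come from moves outside $Z$. This tree avoids $U$, and the labelling $\phi$ shows that $\sigma$ explains it. ∎

**Lemma 4 (Bad moves nearly form a cut).** Let $\mu$ be a finitely supported weighting with all weights at most $\delta$, and let $t>0$. With probability at least $1-\Sigma_N\exp(-2t^2/(|\mathcal A|\delta))$, every $N$-state reduction satisfies

$$\mu(Z_0)\ge\mathrm{cut}_{Dk}(\mu)-N2^{-k}-t .$$

*Proof.* Put $w(s)=\sum_a\mu(s,a)$, and let $F$ be the support of $w$. For a skeleton $\sigma$, define

$$f_\sigma(\xi)=\min\{w(U):U\subseteq F\text{ meets every }k\text{-tree in }F\text{ that }\sigma\text{ explains}\}.$$

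The roots of the explained trees form an admissible set $U$. Lemma 2 therefore gives $\mathbb Ef_\sigma\le N2^{-k}$.

Changing $\xi_s$ affects only trees that contain $s$. An admissible set remains admissible after this change once $s$ is added to it. Hence $f_\sigma$ changes by at most $w(s)$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr(f_\sigma>\mathbb Ef_\sigma+t)\le\exp\Big(-\frac{2t^2}{\sum_sw(s)^2}\Big)\le\exp\Big(-\frac{2t^2}{|\mathcal A|\delta}\Big).$$

With the stated probability, $f_\sigma\le N2^{-k}+t$ for all skeletons at once.

Given a reduction, take $\sigma$ from Lemma 3 and a minimizing set $U$. The set $U'=U\cup(\mathcal S\setminus F)$ meets every $k$-tree that $\sigma$ explains. By Lemma 3, $Z_0\cup(U'\times\mathcal A)$ is a $Dk$-cut. Its weight is at most $\mu(Z_0)+f_\sigma$. ∎

**Proof of Theorem 1, part 2.** Restrict $\min\{d,N^{-4}\}$ to a finite set, losing mass at most $1/N$, and call the result $\mu$. Then $\mathrm{cut}_{k_N}(\mu)\ge\Lambda_N(d)-1/N$. Apply Lemma 4 with $k=\lceil2\log N\rceil$, $\delta=N^{-4}$, and $t=1/N$. The failure probability is $\exp(O(N\log N)-2N^2/|\mathcal A|)$, which is at most $e^{-N}$ for $N\ge C$. Otherwise every reduction has $d(Z_0)\ge\Lambda_N(d)-3/N$, and (3) completes the proof. ∎

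### A.3 Proof of the characterization

**Lemma 5 (Random cuts).** There is a random $k$-cut that contains each move with probability at most $\kappa_\theta(k)$.

*Proof.* Fix a finite set $F$ of moves, and consider the finitely many $k$-cuts that contain every move outside $F$. Supersets of $k$-cuts are $k$-cuts. Hence every distribution on $F$ gives one of these cuts weight at most $\kappa_\theta(k)$. By the minimax theorem, some random $k$-cut contains each move of $F$ with probability at most $\kappa_\theta(k)$.

The $k$-cuts form a closed subset of the compact space $\{0,1\}^{\mathcal S\times\mathcal A}$, because a violation is witnessed by finitely many moves. Let $F$ exhaust the moves and take a weakly convergent subsequence. ∎

**Proof of Theorem 2.** The implications (d)⇒(b)⇒(c) are immediate.

*(a)⇒(d).* Assume $\varepsilon\le1$ and put $\eta=\varepsilon/12$. Choose $T$, $\theta$, $k$, and $m$, in this order, so that each of

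$$\gamma^T,\qquad T\tau(\theta),\qquad|\mathcal A|D^T\kappa_\theta(k),\qquad\frac3{\theta m}$$

is at most $\eta$. Draw $Z$ from Lemma 5 and apply Lemma 1 with $W=\emptyset$. The abstract MDP depends on neither $Z$ nor the reward.

At most $D^T$ states lie within $T-1$ $\theta$-transitions of a state $s$. Let $X_s$ indicate that one of their moves is in $Z$, so that $\mathbb EX_s\le\eta$. If $X_s=0$, a trajectory from $s$ can use $Z$ before time $T$ only after a transition of probability below $\theta$. Under any policy, this has probability at most $T\tau(\theta)$. Times from $T$ onward have total weight $\gamma^T$. Therefore

$$\sup_\pi d^\pi(Z)\le\sum_sd_0(s)X_s+2\eta .$$

Since $\|\Delta\|_{d^\pi}\le3d^\pi(Z)+3\eta$, the expected supremum is at most $12\eta=\varepsilon$.

*(c)⇒(a).* Suppose that $\kappa_\theta(k)>\eta>0$ for all $k$. For each $N$, put $K=k_N(1+\lceil N^4/\theta\rceil)$ and choose a weighting $\mu_N$ with $\mathrm{cut}_K(\mu_N)>\eta$. Let $H$ be the set of moves with $\mu_N>N^{-4}$, so that $|H|\le N^4$.

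If $Z$ is a $k_N$-cut, then $Z\setminus H$ is a $K$-cut. Indeed, $R_{Z\setminus H}(s)$ is covered by $R_Z(s)$ and the sets $R_Z(y)$, where $y$ ranges over the at most $N^4/\theta$ $\theta$-successors of moves in $H$. The capped weight of $Z$ is at least $\mu_N(Z\setminus H)$, so $\Lambda_N(\mu_N)\ge\eta$.

By Theorem 1 and the Borel–Cantelli lemma, almost surely $\mathrm{err}_N(r,\mu_N)\ge\eta/(4L)$ for all large $N$. By (2), statement (c) fails. ∎

**Proof of Corollary 1.** Fix $\theta$ with $\tau(\theta)=0$. It suffices to check fragility at this threshold, since no other threshold admits more transitions.

Deleting every state that has a move in a $k$-cut $Z$ leaves components of size at most $k$. For vertex weights $w$ and $\mu(s,a)=w(s)/|\mathcal A|$, the deleted weight is at most $|\mathcal A|\mu(Z)$. Conversely, suppose that deleting $Y$ leaves components of size at most $k$. Then $Y\times\mathcal A$ is a $(D+1)k$-cut, and its weight under any $\mu$ is that of $Y$ under the state marginal of $\mu$. Fragility is thus equivalent to weighted hyperfiniteness, and Theorem 2 applies. ∎

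**Proof of Corollary 2.** Let $Y$ be the set of states all of whose moves are bad, and put $Z_1=Y\times\mathcal A$. By hypothesis, $Z_0\cup(U\times\mathcal A)$ and $Z_1\cup(U\times\mathcal A)$ have the same reachable sets for every $U$. Lemmas 3 and 4 therefore hold with $Z_1$ in place of $Z_0$.

Take $\eta$ and $\mu_N$ from the proof of (c)⇒(a). The proof of Theorem 1 now shows that, almost surely for all large $N$, every $N$-state reduction has $\mu_N(Z_1)\ge\eta/2$. Choose $d_0$ to dominate the state marginal of $\mu_N$. Every policy then has $d^\pi(Z_0)\ge(1-\gamma)d_0(Y)\ge(1-\gamma)\eta/2$, and (3) applies. Smaller $N$ follow because $\mathrm{err}_N$ is non-increasing in $N$. ∎

### A.4 Proofs for the examples

The examples are deterministic, so we take $\theta=1$.

We use the following consequence of Selberg's theorem (Selberg, 1965; Lubotzky, 1994, Chapter 4). The Cayley graphs of $SL_2(\mathbb Z/z\mathbb Z)$, with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$, are expanders. That is, there is a $\beta>0$, independent of $z$, such that every set $X$ of at most half the vertices has at least $\beta|X|$ outgoing edges.

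**Proof of Proposition 2.** Let $Z$ be a $K$-cut with $K\le M^2/64$. Call a state *marked* if it has a move in $Z$. Fix an integer $z\in[M/4,M/2]$ and put

$$V=\{(x,y)\in\{0,\dots,z-1\}^2:\gcd(x,y,z)=1\}.$$

Then $|V|\ge6z^2/\pi^2\ge z^2/2\ge2K$. The group $SL_2(\mathbb Z/z\mathbb Z)$ acts transitively on $V$. Pulling sets back along an orbit map shows that the action of the four generators on $V$ also has expansion at least $\beta$.

For $v\in V$ and a generator $g$, define a *route* from the state $(v,z)$ to $(gv\bmod z,\,z)$. First apply $g$ over the integers. Then, if necessary, add or subtract the third register. The route stays in $[-M,M]^2\times\{z\}$. Each generator is injective both over the integers and modulo $z$. A state is therefore the start, the middle, or the end of at most four routes each, and lies on at most twelve routes.

Partition $V\times\{z\}$ according to the components of the graph on unmarked states, with marked states as singletons. Each class has at most $K\le|V|/2$ elements. Hence at least $\beta|V|$ routes join different classes, and each such route contains a marked state. At least $\beta z^2/24$ states of the cube with third coordinate $z$ are marked.

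Summing over $z$ gives $\Omega(M^3)$ marked states. The uniform distribution $\mu$ on the moves of the cube thus has $\mathrm{cut}_K(\mu)\ge c_1$ for an absolute constant $c_1>0$ and all large $M$.

Apply Lemma 4 with

$$N=\lfloor c_2M^3/\log M\rfloor,\qquad k=\lceil\log(4N/c_1)\rceil,\qquad t=c_1/4,\qquad\delta=M^{-3}.$$

For large $M$ we have $Dk\le M^2/64$ and $\log\Sigma_N=O(c_2M^3)$. If $c_2$ is small enough, the failure probability is $e^{-\Omega(M^3)}$, which is summable. Otherwise every reduction has $\mu(Z_0)\ge c_1/2$. Since $d^{\bar\pi}\ge(1-\gamma)\mu$, inequality (3) completes the proof. The argument applies equally to grid rewards. ∎

**Proof of Proposition 1.** We prove the upper bounds, then lower bounds for grid rewards, and then transfer these to coin flips.

*Upper bound for the lattice.* Tile $\mathbb Z^n$ by cubes of side $m$, with a uniformly random shift. Each move leaves its cube with probability $1/m$. For any weighting, some shift therefore gives these moves weight at most $1/m$. Let $\phi$ record the position within the cube and the cube's reward pattern. This uses at most $m^n2^{m^n}\le4^{m^n}$ states and models all other moves exactly. The error is at most $3/m$.

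*Upper bound for two registers.* Map $(x,y)$ to the unordered pair $\{|x|,|y|\}$, which has at most eight preimages. For $u\ge v>0$, let the parent of $\{u,v\}$ be $\{u-v,v\}$. This defines a forest in which each node has at most two children.

Consider the action $x\leftarrow x\pm y$; the other actions are symmetric. If $y=0$, the node is unchanged. If $y\neq0$ and the new pair is $\{|x|+|y|,|y|\}$, it is a child. Otherwise it is the parent when $|x|\ge|y|$, and it has the same parent as the old node when $0<|x|<|y|$.

Delete the states whose depth lies in the lightest residue class modulo $m$. This removes weight at most $1/m$. The nodes of each remaining component have a common ancestor at most $m-1$ levels above them, so the component has at most $8\cdot2^m$ states. As in Corollary 1, this gives an $O(2^m)$-cut of weight at most $1/m$. Lemma 1 yields error $O(1/m)$ with $\log N=O(m2^m)$.

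*Lower bounds for grid rewards.* Suppose that there are $N^4$ disjoint balls of radius $\ell$, each with at least $2k_N$ states. Choose a uniform ball and a uniform target in it, and follow a fixed shortest path from the centre to the target. Let $\mu(s,a)$ be $1/\ell$ times the probability that the path uses $(s,a)$. Then $\mu$ is a weighting bounded by $N^{-4}$.

Every $k_N$-cut meets the path with probability at least $1/2$, so $\Lambda_N(\mu)\ge1/(2\ell)$. On the lattice we can take $\ell=O(k_N^{1/n})$. With two registers, additions alone lead from $(g,g)$ to $2^\ell$ distinct states in $\ell$ steps. The balls around these states are disjoint for different $g\ge1$, because actions preserve the greatest common divisor. We can thus take $\ell=\lceil\log(2k_N)\rceil$.

Theorem 1, inequality (2), and the Borel–Cantelli lemma give $\mathcal E_N=\Omega(1/\ell)$ almost surely in both cases. For three registers, the proof of Proposition 2 gives $\mathcal E_N=\Omega(1)$.

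*Transfer to coin flips.* For a coin-flip reward, $\mathcal E_N(r)$ is measurable, being a supremum of continuous functions of $r$. It is also invariant under automorphisms of the environment. It therefore equals a constant $\varepsilon_N$ almost surely. On the lattice, this follows from the ergodicity of translations. For registers, it follows from the Hewitt–Savage law, applied to the isomorphic parts with greatest common divisor $1,2,\dots$.

Write $L=2^j$ and draw independent coin-flip rewards $r_1,\dots,r_j$. Then $r=\sum_i2^{-i}r_i$ is a grid reward. Given an $N$-state reduction for each $r_i$, take the product of the maps and of the transition laws, and combine the abstract rewards with coefficients $2^{-i}$. If the $i$th reduction gives probability $q_i$ to the correct next abstract state, the product has transition error

$$2\Big(1-\prod_iq_i\Big)\le\sum_i2(1-q_i).$$

Reward errors are subadditive as well. Hence $\mathcal E_{N^j}(r)\le j\varepsilon_N$ almost surely. Since $j$ is constant, all three lower bounds transfer to $\varepsilon_N$. ∎

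### A.5 Proof of the POMDP rate

Define

$$F(u,\ell)=(1-\gamma)\sum_{i\ge1}\gamma^{u+i\ell}=\frac{(1-\gamma)\gamma^{u+\ell}}{1-\gamma^\ell}.$$

The rate in Theorem 3 is $F(\log_BN,\log_B\log N)$. Changing $u$ and $\ell\ge1$ by bounded amounts changes $F$ by a bounded factor, uniformly in $\gamma\ge1/2$. For the denominator, this follows from $1\le(1-\gamma^{\ell'})/(1-\gamma^\ell)\le\ell'/\ell$ for $\ell\le\ell'$. It therefore suffices to prove both bounds with

$$u=\log_BN+O_B(1),\qquad\ell=\log_B\log N+O_B(1).$$

**Proof of Theorem 3, upper bound.** Let $u=\lfloor\log_B(N/2)\rfloor-1$, and let $\ell$ be the largest integer with $10B^{\ell+1}\le\frac12\log N$. Give each history of depth below $u$ its own abstract state, with exact rewards and transitions. There are at most $B^{u+1}\le N/2$ such histories.

The *height* of a history of depth $t\ge u$ is the least $j\ge0$ with $t+j\in\{u+\ell,u+2\ell,\dots\}$. All histories of height zero share one *type*. At height $j\ge1$, the type records

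- the height $j$,
- the expected rewards and next-observation probabilities for all actions, rounded down to multiples of $4^{-j}$, and
- the types of the $B$ children, indexed by action and observation.

At histories of probability zero, the rewards and observation laws may be set arbitrarily.

The number $n_j$ of types of height $j$ satisfies $n_0=1$ and $n_j\le(4^j+1)^{2B}n_{j-1}^B$. Consequently,

$$\log n_j\le2B^{j+1}\sum_{i\ge1}(2i+1)2^{-i}=10B^{j+1}.$$

For large $N$ there are at most $(\ell+1)\sqrt N\le N/2$ types. We use them as the remaining abstract states, with the rounded rewards and probabilities, and assign leftover probability arbitrarily.

The error at height $j$ is at most $3B4^{-j}$, including at $j=0$. Under every policy, depth $t$ has weight $(1-\gamma)\gamma^t$. Since $4\gamma\ge2$,

$$\|\Delta\|_{d^\pi}\le\sum_{i\ge1}\sum_{j=0}^{\ell}(1-\gamma)\gamma^{u+i\ell-j}\,3B4^{-j}\le6B\,F(u,\ell).\qquad∎$$

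**Proof of Theorem 3, lower bound.** Let the latent state be the history itself, starting from one fixed observation. Each action appends itself and a uniformly random observation, which the agent sees. The history MDP is a complete $B$-ary tree. Give it a random reward, and take $\theta=1/|\mathcal O|$. Put

$$k=\lceil(2D+9)\log N\rceil,\qquad u=\lceil\log_BN\rceil,\qquad\ell=\lceil\log_B(2Dk)\rceil .$$

Fix a skeleton and a depth $t\ge u$. By Lemma 2, each history of depth $t$ is the root of an explained $k$-tree with probability at most $N^{-2D-8}$. These events concern disjoint subtrees, so they are independent. The probability that at least half of them occur is at most

$$2^{B^t}\big(N^{-2D-8}\big)^{B^t/2}\le N^{-(D+3)B^t}.$$

For large $N$ we have $\Sigma_N\le N^{(D+1)N}\le N^{(D+1)B^t}$. A union bound over skeletons leaves probability at most $N^{-2B^t}$. This is summable over $t\ge u$ and over $N$. We can therefore fix one reward such that, for all large $N$, all skeletons, and all $t\ge u$, at least half the histories of depth $t$ are not roots of explained $k$-trees.

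Take any $N$-state reduction and its skeleton. By Lemma 3 with $U=\emptyset$, each such history $h$ has $|R_{Z_0}(h)|\le Dk\le B^\ell/2$. Under $\bar\pi$, the next $\ell$ steps lead to a uniform descendant of $h$. They therefore leave $R_{Z_0}(h)$, and so use a bad move, with probability at least $1/2$.

The history at time $t$ is itself uniform. Hence each time interval $[t,t+\ell)$ with $t\ge u$ contains a bad move with probability at least $1/4$. Summing over $t=u,u+\ell,\dots$ gives $d^{\bar\pi}(Z_0)\ge F(u,\ell)/4$. By (3), the error is at least $F(u,\ell)/(8L)$. ∎

## References

Abel, D., Hershkowitz, D. E., and Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. *ICML*.

Dean, T., Givan, R., and Leach, S. (1997). Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*.

Dean, T., and Lin, S.-H. (1995). Decomposition techniques for planning in stochastic domains. *IJCAI*.

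Dvořák, Z. (2016). Sublinear separators, fragility and subexponential expansion. *European J. Combin.* 52.

Elek, G. (2021). Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.* 149. arXiv:1912.00806.

Elek, G., and Timár, Á. (2011). Quasi-invariant means and Zimmer amenability. arXiv:1109.5863.

Garbe, F., and Hladký, J. (2024). A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023.

Hochbaum, D. S., and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.

Hutter, M. (2014). Extreme state aggregation beyond MDPs. arXiv:1407.3341.

Kara, A. D., and Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR* 23.

Liaw, H.-T., and Lin, C.-S. (1992). On the OBDD-representation of general Boolean functions. *IEEE Trans. Comput.* 41.

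Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser.

Majeed, S. J., and Hutter, M. (2021). Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Mustakim, N., and Lehnert, L. (2026). Smaller abstract state spaces enable cross-scale generalization in reinforcement learning. arXiv:2605.20272.

Newman, I., and Sohler, C. (2013). Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42.

Ozawa, N. (2000). Amenable actions and exactness for discrete groups. *C. R. Acad. Sci. Paris* 330.

Romero, M., Wrochna, M., and Živný, S. (2021). Treewidth-pliability and PTAS for Max-CSPs. *SODA*. arXiv:1911.03204.

Sako, H. (2014). Property A and the operator norm localization property for discrete metric spaces. *J. Reine Angew. Math.* 690.

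Selberg, A. (1965). On the estimation of Fourier coefficients of modular forms. *Proc. Sympos. Pure Math.* 8.

Yu, G. (2000). The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.* 139.
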